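# The Optimal Subsample Size for Counting Communities in Networks with Outlier Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of communities in a large network can be estimated from the connections of a small set of sampled nodes. We determine how small this set can be when a small constant fraction of the nodes are arbitrary outliers. Consider a stochastic block model with $N$ nodes and density $\rho=N^{-\alpha}$, where $0<\alpha<1$. If the nodes are sampled once, the minimax subsample size is $N^{\alpha+o(1)}$. If each node may be chosen using everything observed so far, the minimax size over all sampling designs is $N^{\max\{2\alpha/3,\ \alpha-1/4\}+o(1)}$. Both sizes are attained by polynomial-time procedures, without rank or assortativity conditions. Both lower bounds hold with unlimited computation, for deciding between one and two communities, and against outliers that only add edges. The main construction is a population of outliers that, without knowing which nodes will be sampled, erases the community signal from the connections to all unsampled nodes.

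## 1. Introduction

Most community detection methods take the number of communities $K_0$ as an input. Under the stochastic block model (SBM), it can be estimated by spectral methods [16], cross-validation [7], or penalized likelihood [20]. These methods read the entire network, which may be too large to collect or process.

Deng, Huang, Chang and Zhang [10] proposed *node-pair subsampling*: select $n$ of the $N$ nodes and read all their connections. Their criterion, the SM-BIC, uses a subsample size of order $\log N/\rho$, where $\rho$ is the network density. Their simulations also examine robustness to the outlier nodes of Cai and Li [6], and they leave the design of more informative subsamples open. This raises two questions. How small can the subsample be if the answer must withstand outliers? And how much can the best sampling design save?

Without outliers, far fewer than $1/\rho$ nodes can be enough. The threshold of Florescu and Perkins [13] for the bipartite SBM shows that two communities become detectable once $nN\rho^2$ is large. The signal then lies in common neighbors of sampled nodes. These common neighbors are not sampled themselves, so it is hard to tell whether they are outliers. Robust community detection has been studied when the whole network is observed [6, 12, 15, 17]. Sublinear tests of cluster structure [8, 9] work under conductance assumptions, and the robust clustering oracle of [18] concerns bounded-degree graphs. Query-limited recovery with randomly missing edges is studied in [3]. To our knowledge, the sampling cost of outliers with unrestricted degrees has not been determined.

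This work answers both questions at the level of exponents, for every density $\rho=N^{-\alpha}$ with $0<\alpha<1$. The conclusions are as follows.

First, a single subsample must contain $N^{\alpha-o(1)}$ nodes, however small the constant outlier fraction is. The size proposed in [10] therefore has the optimal exponent for robust estimation. That exponent is attained using only the $n\times n$ induced subgraph, so the other $N-n$ rows bring no polynomial saving.

Second, sequential sampling always brings a polynomial saving. We give a design that reads $N^{\max\{2\alpha/3,\alpha-1/4\}}$ nodes, up to logarithmic factors.

Third, no design has a smaller exponent. This covers snowball sampling, random walks, and resampling schemes.

Several tools come from earlier work. Our procedures use random greedy matchings [4, 5, 22], Grothendieck's inequality as in [14], and path counts related to the sphere comparisons of [1]. The lower bounds build on moment matching for Poisson mixtures [19, 21], and they hide a direction by matching moments in the spirit of [11]. The additional difficulty here is that an outlier can itself be sampled and used to guide later sampling. No theorem of [10] is used.

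Section 2 describes the model and the two procedures. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendices.

## 2. Robust subsampling for the stochastic block model

### 2.1. Preliminaries

Fix $\alpha\in(0,1)$ and $c_0\in(0,1/3]$, and put $\rho=N^{-\alpha}$ and $d=N\rho$. The labels $g_x\in[K_0]$, $x\in[N]$, are independent with law $\pi$. Given the labels, the entries $A_{xy}=A_{yx}$, $x<y$, are independent Bernoulli variables with means $\rho B_{g_xg_y}$. We make three assumptions.

- **(A1) Separation.** $B$ is symmetric with entries in $[0,1]$. Any two of its rows differ by at least $c_0$ in some entry.
- **(A2) Balance.** $\min_k\pi_k\ge c_0$.
- **(A3) Outliers.** After seeing $(g,A)$, an adversary chooses a set $O$ of at most $\varepsilon N$ nodes and changes the edges that touch $O$ arbitrarily. The resulting simple graph is $\widetilde A$.

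Nodes outside $O$ are called *normal*. To *query* a node is to read its column of $\widetilde A$. A *one-shot* design chooses all queried nodes in advance, as node-pair subsampling does. A *sequential* design chooses each node after seeing the previous columns.

A procedure knows $N$, $\alpha$ and $c_0$, and its random numbers are independent of $(g,A,O,\widetilde A)$. Its *risk* is the supremum of $P(\widehat K\ne K_0)$ over all models and adversaries satisfying (A1)–(A3).

### 2.2. Estimation from a single subsample

Both procedures use two operations. Below, $\varepsilon_0=\varepsilon_0(\alpha,c_0)>0$ is a sufficiently small constant.

**Cleaning.** Give the edges of a graph independent $\mathrm{Exp}(1)$ clocks. When a clock rings, add its edge to a matching if both endpoints are still unmatched. Let $U(p)$ be the set of nodes unmatched at time $p$.

**Counting.** For an integer $L\ge1$, put $\xi_L=(c_0/2)^{4L}/2$. Measure the distance between two rows of a matrix $Y$ by their mean absolute difference. Call a row *typical* if at least a fraction $c_0/4$ of the rows lie within $\xi_L/10$ of it. Greedily choose a maximal family of typical rows with pairwise distances at least $\xi_L/2$, and let $\mathrm{Count}_L(Y)$ be its size.

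**Algorithm 1 (one-shot design).** Query a uniform set $S$ of $n$ nodes. Run the following steps $\lceil\log N\rceil$ times with independent clocks, and return the most frequent output.

1. Clean the subgraph induced on $S$ up to time $p=\sqrt{\varepsilon_0}/(n\rho)$. Let $A'$ be its adjacency matrix with all rows and columns outside $U(p)$ set to zero.
2. Let $\widehat M$ minimize $\|A'/\rho-M\|_G$ over $M\in[0,1]^{S\times S}$. Here $\|E\|_G=\max\sum_{x,y}E_{xy}\langle a_x,b_y\rangle$, with the maximum over unit vectors. This is a semidefinite program.
3. Let $Y$ be the best rank-$\lfloor1/c_0\rfloor$ approximation of $\widehat M$. Output $\mathrm{Count}_1(Y)$.

### 2.3. Extension to sequential sampling

The sequential procedure first removes nodes of very high degree. It then counts paths in a cleaned graph, computing the cleaning only where needed. Put

$$a(\alpha)=\max\{2\alpha/3,\ \alpha-1/4\},\qquad n=\lceil N^{a(\alpha)}\rceil,\qquad \ell=\lceil1/(1-\alpha)\rceil,\qquad L=2\ell+2,$$

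$$\gamma=\varepsilon_0^{1/(2L+2)},\qquad \Delta=20N(\log N)/n,\qquad \kappa=\max\{1,N^{\alpha-1/2}\}\log N.$$

Let $p_j=2^{-j}\gamma/d$ for $0\le j\le J$, where $J$ is the last index with $p_J\ge1/\Delta$. Define the layer probabilities

$$q_0=q_L=\frac{\log N}{N},\qquad q_{\ell+1}=\tfrac12\min\{1,N^{2\alpha-1}\},\qquad q_i=\frac{\kappa^{1/\ell}}d\quad\text{for the other }0<i<L.$$

For large $N$ their sum is less than one, and

$$\mu:=\rho^L\prod_{i=1}^{L-1}(Nq_i)=\tfrac12\log^2N.$$

**Algorithm 2 (sequential design).** Perform $\lceil\log N\rceil$ independent runs, and return the most frequent output. Abandon a run if it exceeds $n(\log N)^{C}$ queries, for a sufficiently large constant $C$.

1. *Screening.* Start with $W=[N]$ and query $n$ independent uniform nodes in turn. Whenever the queried node has at least $\lceil N/n\rceil$ neighbors in $W$, delete $\lceil N/n\rceil$ of them from $W$. Then query $n$ further independent uniform nodes. Let $V_1$ consist of the nodes of $W$ adjacent to at most $\log N$ of the new draws that lie in $W$.
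2. *Local cleaning.* Define $U(p)$ for the subgraph induced on $V_1$, and put $V_2=U(p_0)$. To *test* a node $y\in V_1$, check whether it belongs to $U(p_J),U(p_{J-1}),\ldots,U(p_0)$, stopping at the first failure. Each check uses the local procedure of Lemma 3.
3. *Exploration.* Independently assign each node to at most one layer, choosing layer $i$ with probability $q_i$. Test the nodes of $V_1$ in layer $0$. For $i=1,\ldots,\ell$, test those in layer $i$ that are adjacent to an accepted node of layer $i-1$. Do the same from layer $L$ down to layer $\ell+2$. In layer $\ell+1$, test only nodes with accepted neighbors on both sides.
4. *Counting.* For $x$ in layer $0$ and $y$ in layer $L$, let $Z_{xy}$ count the paths in $V_2$ from $x$ to $y$ that visit the layers in order. Output $\mathrm{Count}_L(Z/\mu)$.

Both algorithms run in time polynomial in $N$.

## 3. Theoretical properties

### 3.1. Required size of a single subsample

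**Theorem 1 (One-shot designs).**

(a) *There are $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$ and $C/\rho\le n\le N$, the risk of Algorithm 1 tends to zero.*

(b) *For all fixed $\varepsilon,\eta>0$, every one-shot procedure with at most $N^{\alpha-\eta}$ queries has risk at least $1/2-o(1)$.*

The proofs are in Appendices B.1 and C.3.

Part (b) must overcome a positivity obstruction. Outliers add a positive semidefinite matrix to the matrix of common-neighbor counts, so they cannot simply subtract the community signal. Our adversary divides the communities into many small cells. It may expose the cells, but it conceals which cells belong together.

### 3.2. Required size under the best design

**Theorem 2 (Sequential designs).**

(a) *There are $\varepsilon_0,C>0$, depending only on $\alpha$ and $c_0$, such that for $\varepsilon\le\varepsilon_0$ the risk of Algorithm 2 tends to zero. It makes at most $N^{a(\alpha)}(\log N)^C$ queries.*

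(b) *For all fixed $\varepsilon,\eta>0$, every sequential procedure with at most $N^{a(\alpha)-\eta}$ queries has risk at least $1/2-o(1)$.*

The proofs are in Appendices B.2, C.4 and C.5. In both theorems, the lower bound already holds for $K_0\in\{1,2\}$, with outliers that only add edges and never look at $A$.

The two terms of $a(\alpha)$ have a simple interpretation. Outliers of degree below $N/n$ escape screening. Finding a normal neighbor of a given node then costs about $1/(n\rho)$ queries, and finding a normal common neighbor of two nodes costs about $1/(n\rho)^2$. The second cost fits the budget when $n\ge\rho^{-2/3}$. In a sparse network, one must also grow two trees to size $1/(\rho\sqrt N)$ before they have a normal common neighbor. This fits the budget when $n\ge N^{-1/4}/\rho$.

**Corollary 1 (Minimax subsample sizes).** *For fixed $0<\varepsilon\le\varepsilon_0$, the least number of queries achieving risk at most $1/3$ is $N^{\alpha+o(1)}$ for one-shot designs and $N^{a(\alpha)+o(1)}$ for sequential designs.*

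The table compares these exponents with the two-community benchmark from [13]. The simulations in [10] use $\alpha=1/2$.

| Setting | Exponent | $\alpha=1/2$ | $\alpha=3/4$ | $\alpha=0.9$ |
|---|---|---|---|---|
| No outliers, one-shot | $\max\{0,2\alpha-1\}$ | $0$ | $1/2$ | $0.8$ |
| Outliers, one-shot | $\alpha$ | $1/2$ | $3/4$ | $0.9$ |
| Outliers, best design | $\max\{2\alpha/3,\alpha-1/4\}$ | $1/3$ | $1/2$ | $0.65$ |

## 4. Concluding remarks

We have determined the exponent of the subsample size needed to count communities in the presence of outliers, both for node-pair subsampling and for arbitrary sequential designs. The sequential exponent changes form at average degree $N^{1/4}$.

The results are asymptotic. The constants have not been optimized, and we make no claim about performance at moderate $N$. Three questions remain. First, the upper and lower bounds differ by a factor $N^{o(1)}$. Second, the outlier fraction is fixed, and the exponents for $N^\beta$ outliers with $\beta<1$ are not determined here. Third, the procedures use the known density and do not treat degree correction.

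## Appendix A. Notation and useful lemmas

Constants $c,C$ may depend on all fixed parameters, except that they do not depend on $\varepsilon_0$ in Appendix B. Write $\|E\|_{\infty\to1}=\max_{a,b\in\{\pm1\}^n}a^\top Eb$. Let $\Pi=\mathrm{diag}(\pi)$ and $M^{(L)}=B(\Pi B)^{L-1}$.

**Lemma 1 (Counting).** *Let $Y$ be indexed by two node sets, in each of which every community $k$ has share at least $\pi_k/2$. If the mean of $|Y_{xy}-M^{(L)}_{g_xg_y}|$ is at most $c_0\xi_L/200$, then $\mathrm{Count}_L(Y)=K_0$.*

*Proof.* Put $H=\Pi^{1/2}B\Pi^{1/2}$ and $z=\Pi^{-1/2}(e_k-e_l)$, where $k\ne l$. Then $\|Hz\|^2\ge c_0^3$ and $\|z\|^2\le2/c_0$. Jensen's inequality gives

$$\sum_j\pi_j\big(M^{(L)}_{kj}-M^{(L)}_{lj}\big)^2=\|H^Lz\|^2\ge\frac{\|Hz\|^{2L}}{\|z\|^{2L-2}}\ge2\xi_L.$$

The entries of $M^{(L)}$ lie in $[0,1]$. Hence the $K_0$ target rows are at pairwise distance at least $\xi_L$.

Call a row good if it is within $\xi_L/20$ of its target. At most a fraction $c_0/10$ of the rows are not good. Thus every community has typical good rows, and every typical row is within $3\xi_L/20$ of some target. Typical rows near the same target are within $3\xi_L/10$ of each other. Those near different targets are at least $7\xi_L/10$ apart. ∎

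The next lemma is a version of the known sparsification property of random greedy algorithms [5].

**Lemma 2 (Cleaning).** *The probability that $y\in U(p)$ and that $y$ has at least $D$ neighbors in $U(p)$ is at most $e^{-pD}$. Consequently, its degree $D_y$ in the subgraph on $U(p)$, taken as zero if $y$ is matched, satisfies $\mathbb ED_y^j\le j!\,p^{-j}$.*

*Proof.* An edge with two unmatched endpoints has not rung. So, while $y$ is unmatched and has at least $D$ unmatched neighbors, it becomes matched at rate at least $D$. ∎

**Lemma 3 (Local computation; Behnezhad [4]).** *Consider a graph with at most $N$ vertices and average degree $\bar d$, and its greedy maximal matching under a uniformly random edge order. There is a procedure that decides whether a given vertex is matched, with the following cost. Averaged over the order and a uniform starting vertex, it inspects the incident edges of $O((1+\bar d)\log N)$ vertices.*

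## Appendix B. Proofs of the upper bounds

We may assume $\varepsilon=\varepsilon_0$. It suffices to find an event of probability $1-o(1)$ on which each run has conditional success probability at least $3/4$. The majority vote is then consistent.

### B.1. Proof of Theorem 1(a)

Let $A_S$ be the restriction of $A$ to $S$, and put $M^*_{xy}=B_{g_xg_y}$. With probability $1-o(1)$, we have $|O\cap S|\le2\varepsilon n$, the shares in $S$ satisfy Lemma 1, and

$$\|A_S-\rho M^*\|_{\infty\to1}\le Cn^2\rho/\sqrt{n\rho}.\tag{B.1}$$

The last bound follows from Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors. Condition on these events.

**Step 1.** At most $2\varepsilon n$ matching edges touch $O$. The others are edges of $A_S$ that have rung, and their expected number is at most $pn^2\rho=\sqrt\varepsilon n$. Thus the set $X$ of matched or outlier nodes has expected size at most $C\sqrt\varepsilon n$.

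By (B.1), at most $|X|n\rho+Cn^2\rho/\sqrt{n\rho}$ edges of $A_S$ touch $X$. By Lemma 2, the expected number of edges of $A'$ touching $O$ is at most $2\varepsilon n/p$. Markov's inequality now shows that, with probability at least $3/4$,

$$\|A'/\rho-M^*\|_{\infty\to1}\le C\beta n^2,\qquad\beta=\sqrt\varepsilon+(n\rho)^{-1/2}.$$

**Step 2.** Grothendieck's inequality [2] gives $\|E\|_{\infty\to1}\le\|E\|_G\le2\|E\|_{\infty\to1}$. So $E=\widehat M-M^*$ has $\|E\|_{\infty\to1}\le C\beta n^2$. Its entries lie in $[-1,1]$, whence

$$\|E\|_{\rm op}^4\le\mathrm{tr}\{(EE^\top)^2\}\le n^2\|E\|_{\infty\to1}.$$

Since $M^*$ has rank at most $1/c_0$, the matrix $Y-M^*$ has rank at most $2/c_0$ and operator norm at most $2\|E\|_{\rm op}$. Its mean absolute entry is therefore at most $C\beta^{1/4}$. Lemma 1 completes the proof. ∎

### B.2. Proof of Theorem 2(a)

With probability $1-o(1)$, the maximum degree of $A$ is at most $2d$, and the label frequencies are $\pi+o(1)$. We work on this event. Note that $d=o(N/n)$.

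**Step 1: screening.** When a normal node causes a deletion, at least half of the deleted nodes are outliers. This happens at most $2\varepsilon n$ times. With probability $1-o(1)$, at most $2\varepsilon n$ of the first $n$ draws are outliers. There are then at most $4\varepsilon n$ deletions, removing at most $5\varepsilon N$ nodes.

Call a node heavy if it has at least $\lceil N/n\rceil$ neighbors in $W$. The heavy set only shrinks. While it has more than $5\varepsilon N$ elements, each draw causes a deletion with probability above $5\varepsilon$. Hence, with probability $1-o(1)$, it finally has at most $5\varepsilon N$ elements.

By binomial tail bounds, the second sample retains every non-heavy node of $W$ and rejects every node with more than $\Delta$ neighbors in $W$, with probability $1-o(1)$. So $|V_1|\ge(1-10\varepsilon)N$, and the subgraph on $V_1$ has maximum degree at most $\Delta$. Condition on this. Counting matching edges as in B.1 gives

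$$\mathbb E\,|[N]\setminus V_2|\le(12\varepsilon+2\gamma)N.\tag{B.2}$$

**Step 2: paths in the original graph.** Let $Z^0_{xy}$ count the layered paths in $A$, with no restriction to $V_2$. In this step we average over $A$, the labels and the layers, conditioning only on the labels and layers of $x,y$. Then

$$\mathbb EZ^0_{xy}=\mu\big(M^{(L)}_{g_xg_y}+o(1)\big).$$

Paths with disjoint interiors are independent, and paths using the same node in different layers cannot both occur. Consider pairs of paths that share exactly the interior positions $I\ne\emptyset$, and hence some number $e(I)$ of edges. They contribute at most

$$\mu^2\Big/\Big(\rho^{e(I)}\prod_{i\in I}Nq_i\Big)$$

to the variance. If the paths coincide, the denominator is $\mu$. Otherwise $e(I)\le|I|$, so it is at least $\prod_{i\in I}dq_i$. Both tend to infinity, and therefore $\mathrm{Var}(Z^0_{xy})=o(\mu^2)$.

By Markov's inequality, outside a set of $(g,A)$ of probability $o(1)$, the mean of $|Z^0_{xy}/\mu-M^{(L)}_{g_xg_y}|$ tends to zero in probability over the layers. We exclude that set.

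**Step 3: the effect of outliers.** A path counted by $Z^0$ but not by $Z$ touches $O\cup V_2^c$. There are at most $(L+1)|O\cup V_2^c|(2d)^L$ such walks in $A$.

A path counted by $Z$ but not by $Z^0$ touches $O$. Let $D_y$ be the degrees in the subgraph on $V_2$. Give each walk $y_0,\ldots,y_L$ in that subgraph the weight $1/\prod_{i=1}^{L-1}D_{y_i}$. At every position, the total weight of walks through $y$ is $D_y$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, the number of walks touching $O$ is at most

$$(L+1)\Big(\sum_{y\in O}D_y\Big)^{1/2}\Big(\sum_yD_y^{2L-1}\Big)^{1/2}.$$

By Lemma 2, its expectation is at most $C\sqrt\varepsilon N(d/\gamma)^L=C\gamma Nd^L$.

A fixed path is layered with probability $\mu(\log N)^2/(Nd^L)$. Together with (B.2), this gives

$$\mathbb E\sum_{x,y}|Z_{xy}-Z^0_{xy}|/\mu\le C\gamma\log^2N.$$

With probability $1-o(1)$, each end layer has $(1+o(1))\log N$ nodes and the shares required by Lemma 1. For small $\varepsilon_0$, an uninterrupted run is therefore correct with probability at least $0.9-o(1)$.

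**Step 4: number of queries.** The set $V_1$ is known explicitly, so one query reveals the edges at a node in the subgraph on $V_1$. Let $\chi_j(y)$ be the cost of checking whether $y\in U(p_j)$. Applying Lemma 3 to the edges that ring by time $p_j$ gives

$$\mathbb E\sum_y\chi_j(y)\le CNp_j\Delta\log N.\tag{B.3}$$

Let $F_y$ count the neighbors of $y\in V_1$ in $V_2$. By Lemma 2, the following holds with probability $1-o(1)$: every node whose test would reach level $j$ has $F_y\le C(\log N)/p_j$. For $j=J$ this follows from $F_y\le\Delta$. In particular, the degrees within $V_2$ are at most $Cd(\log N)/\gamma$.

Write $\lesssim$ for inequality up to a power of $\log N$. Given such clocks, a union bound over paths shows that the layers cause $y$ to be tested with probability

$$\lesssim\frac1N+\frac{\kappa F_y}{Nd}+\frac{q_{\ell+1}\kappa^2F_y^2}{N^2}\lesssim\frac1N\Big(1+\frac{\kappa F_y}d+\frac{F_y^2}{d^2}\Big).$$

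The three terms correspond to the end, intermediate and middle layers. By (B.3), the expected cost on this event is

$$\lesssim\sum_{j=0}^Jp_j\Delta\Big(1+\frac\kappa{p_jd}+\frac1{p_j^2d^2}\Big)\lesssim\frac{\kappa\Delta}d+\frac{\Delta^2}{d^2}\lesssim\frac\kappa{n\rho}+\frac1{(n\rho)^2}\lesssim n.$$

Thus a run is abandoned with probability $o(1)$. ∎

## Appendix C. Proofs of the lower bounds

Auxiliary notation in this appendix is local to it. We take $\eta>0$ arbitrarily small and assume $\varepsilon<1$. A quantity is *negligible* if it is $O(N^{-m})$ for every fixed $m$.

### C.1. The two hypotheses

Put $\rho_0=\rho/2$ and $\lambda=1/2$. Each node $x$ has a sign $\sigma_x$ and an outlier indicator $o_x\sim\mathrm{Bernoulli}(\varepsilon/2)$. Given the node variables, we draw the following counts independently.

- Between $x$ and $y$ there are $\mathrm{Poi}(\rho_0)$ *block edges* under the law $Q$, and $\mathrm{Poi}(\rho_0(1+\lambda\sigma_x\sigma_y))$ block edges under the law $P$.
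- There are $\mathrm{Poi}(\theta^x(y))$ *arrows* from $x$ to $y$, where $\theta^x\equiv0$ if $o_x=0$.

The matrix $A$ records the pairs with a block edge. The matrix $\widetilde A$ records the pairs with a block edge or an arrow.

In each construction below, outside an event of probability $o(1)$, the laws $Q$ and $P$ are mixtures of models satisfying (A1)–(A3), with $K_0=1$ and $K_0=2$ respectively. It therefore suffices to show that the total variation distance between their transcripts tends to zero. We may assume that the procedure is deterministic and queries $n$ distinct nodes $x_1,\ldots,x_n$.

We also give the procedure extra information. When $x$ is queried, we reveal two numbers for every unqueried $y$:

- the number of arrows $x\to y$;
- the *unresolved count* $u_{xy}$, which is the number of block edges plus the number of arrows $y\to x$.

These counts, over all queried $x$, form the *record* of $y$. Their sum is the size of the record. Given the transcript and any variables shared by all nodes, the hidden variables of the unqueried nodes are independent. Each has its posterior law given its own record.

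In the two sequential proofs, $\rho$ and all arrow rates are at most $T=N^{-\eta}/n$. The size of a record is then dominated by $\mathrm{Poi}(3N^{-\eta})$. With probability $1-o(1)$, no record exceeds $k_0=\lceil2/\eta\rceil$ in size. We stop the procedure if one does, and compare the stopped transcripts.

### C.2. Outliers that hide the communities

Choose $p\in(0,1]$, $T>0$ and a large fixed integer $k$. Put $\delta=\rho/(pT)$, and suppose that

$$\delta\le N^{-\eta/2},\qquad np\delta^2\le N^{-\eta}.\tag{C.1}$$

Give each node an independent uniform *cell* $c(x)\in[n]$. Draw $s\in\{\pm1\}^n$ uniformly, and set $\sigma_x=s_{c(x)}$.

Each node also has a *type* $(o,t,\zeta)$. Under $Q$, the type has law $\nu_0$, with independent components. The scale $t$ is uniform on $[T/2,T]$. For each cell $e$, the variable $\zeta_e$ is zero with probability $1-p$ and is otherwise uniform on $[1/2,1]$. A node sends arrows to each member of cell $e$ at rate $\theta_e=ot\zeta_e$.

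We now define the type law under $P$. By duality in the space of polynomials $q$ of degree at most $k$, there are functions $\psi$ and $\phi_1,\ldots,\phi_k$ with

$$\mathbb E[\psi(t)q(t)]=q(0),\qquad\mathbb E[\phi_j(\zeta_e)q(\zeta_e)]=\mathbb E[q^{(j)}(\zeta_e)]/j!.$$

We take them to be polynomials of degree at most $k$ on $[T/2,T]$ and $[1/2,1]$ respectively, and set $\phi_j(0)=0$. Then $|\psi|\le C$ and $|\phi_j|\le C/p$. For $v\in\{\pm\lambda\rho_0\}^n$, define

$$X_e=\sum_{j=1}^k(-v_e/t)^j\phi_j(\zeta_e),\qquad f=\prod_e(1+X_e),$$

$$\Omega(t)=1+(2/\varepsilon-1)\psi(t),\qquad h_v=\Omega(t)(f-1).$$

Let $\widetilde h_v$ be $h_v\mathbb I(|h_v|\le1/4)$ minus its mean. Let $\nu_v$ be the probability law with density $1+o\widetilde h_v$ relative to $\nu_0$. Under $P$, node $x$ draws its type from $\nu_v$ with $v=\lambda\rho_0\sigma_xs$.

**Lemma 4 (Cancellation).** *Uniformly in $v$, the norm $\|h_v-\widetilde h_v\|_2$ is negligible. For any cells $c_1,\ldots,c_m$ with $m\le n$, the laws*

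$$\int\bigotimes_i\mathrm{Poi}(\rho_0+v_{c_i}+\theta_{c_i})\,d\nu_v\qquad\text{and}\qquad\int\bigotimes_i\mathrm{Poi}(\rho_0+\theta_{c_i})\,d\nu_0$$

*differ in total variation by at most $C\|(n\rho+\sum_i\theta_{c_i})^{k+1}\|_{L^2(\nu_0)}$ plus a negligible term.*

These are the laws of a node's unresolved counts under $P$ and $Q$, given $s$ and the node's cell.

*Proof.* **Step 1.** Given $t$, the $X_e$ are independent and centered, with $|X_e|\le C\delta\,\mathbb I(\zeta_e\ne0)$. Hence $\mathbb Ef^4\le\exp(Cnp\delta^2)$. Also, $\log f$ has mean and variance $O(np\delta^2)$. Bernstein's inequality and (C.1) make $P(|h_v|>1/4)$ negligible. The first claim follows by Cauchy–Schwarz.

**Step 2.** Let $q$ be a polynomial on $\mathbb R^n$ of degree at most $k$. Taylor's formula in each coordinate gives

$$\mathbb E_\zeta[fq(t\zeta)]=\mathbb E_\zeta q(t\zeta-v).$$

The function $D(t)=\mathbb E_\zeta[q(t\zeta-v)-q(t\zeta)]$ is a polynomial of degree at most $k$. Therefore

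$$\int oh_vq(\theta)\,d\nu_0=\frac\varepsilon2\mathbb ED(t)+\Big(1-\frac\varepsilon2\Big)D(0)=\int[q(\theta-v)-q(\theta)]\,d\nu_0.$$

Replacing $q$ by $q(\cdot+v)$, we obtain

$$\int q(\theta+v)(1+oh_v)\,d\nu_0=\int q(\theta)\,d\nu_0.\tag{C.2}$$

**Step 3.** For a rate vector $w$, the $j$th derivative of $z\mapsto\bigotimes_i\mathrm{Poi}(zw_i)$ has $\ell^1$ norm at most $(2\|w\|_1)^j$. So the Poisson product law differs by at most $(2\|w\|_1)^{k+1}$ from a polynomial in $w$ of degree at most $k$. The polynomial terms cancel by (C.2). Cauchy–Schwarz bounds the remainders, and Step 1 bounds the truncation error. ∎

We will compare two independent sign vectors $s,s'$, with primes referring to $s'$. Put $\tau_e=s_es'_e$ and $Z_0=|\sum_e\tau_e|/\sqrt n$. For a node in cell $c$,

$$\mathbb E_\zeta[X_eX'_e]=b(t)\tau_c\tau_e+O(p^2\delta^3),\qquad b(t)=(\lambda\rho_0/t)^2\,\mathbb E\phi_1^2\le Cp\delta^2.\tag{C.3}$$

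When $p=1$, the error is $O(\delta^4)$. Indeed, $\phi_j$ then has parity $(-1)^j$ about $3/4$, so $\mathbb E\phi_1\phi_2=0$.

### C.3. Proof of Theorem 1(b)

Take $n=\lfloor N^{\alpha-2\eta}\rfloor$, $p=1/n$ and $T=N^{-\eta}$. Then $n\rho\le\delta\le N^{-\eta}$, and (C.1) holds. Reveal the cells and types of the sampled nodes, together with all block edges and arrows among them.

**Step 1: unsampled nodes.** With probability $1-o(1)$, each cell contains at most $\log N$ sampled nodes. The number of sampled nodes in cells with $\zeta_e\ne0$ then has mean one and every fixed $L^m$ norm at most $C\log N$.

By Lemma 4, the record of each unsampled node is within $N^{-2}$ in total variation of its conditional law under $Q$, provided that $k$ is large. Here we use that its incoming arrows, given its cell, have the same law under both hypotheses. The records are conditionally independent, so together they contribute $o(1)$.

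**Step 2: sampled nodes.** Put $Z_1=n^{-1/2}\sum_i\tau_{c(x_i)}$. By (C.3), for a node in cell $c$,

$$\mathbb E[o\widetilde h\widetilde h']=\frac\varepsilon2\,\mathbb E_t\Big[\Omega^2\Big\{\prod_e(1+\mathbb E_\zeta X_eX'_e)-1\Big\}\Big]+O(N^{-10})=b_0\tau_c\sum_e\tau_e+O\Big(\frac{\delta(1+Z_0^2)}n\Big),$$

where $0\le b_0\le C\delta^2/n$ does not depend on $c$.

The block edges between a sampled pair $x,y$ contribute the factor $\exp(\lambda^2\rho_0\tau_{c(x)}\tau_{c(y)})$ to the second moment of the likelihood ratio. Hence the $\chi^2$ divergence for the data within the sample satisfies

$$1+\chi^2\le\mathbb E\exp\{C\delta(1+Z_0^2+Z_1^2)\}.$$

Both $Z_0$ and $Z_1$ are sub-Gaussian with absolute constants. For $Z_1$, apply Hoeffding's lemma first to the cells and then to $\tau$. The right-hand side therefore tends to one. ∎

### C.4. Proof of Theorem 2(b): the exponent $2\alpha/3$

Take $n=\lfloor N^{2\alpha/3-\eta}\rfloor$, $p=1$ and $T=N^{-\eta}/n$. Then $n\delta^2\le N^{-\eta}$, so (C.1) holds. Reveal the cell and type of every queried node.

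**Step 1: the likelihood ratio.** Fix $s$. Consider $x=x_i$, its vector $v=\lambda\rho_0\sigma_xs$, and its unresolved counts $u=(u_z)$ to the earlier queried nodes $z$. Write $|u|=\sum_zu_z$, and define

$$H=\prod_z\Big(1+\frac{v_{c(z)}}{\rho_0+\theta_{c(z)}}\Big)^{u_z}e^{-v_{c(z)}},\qquad\Lambda_i=(1+o\widetilde h_v)H.$$

Set $\Lambda_i=1$ after stopping. These variables are bounded above and below by positive constants.

Every vector $u$ with $|u|\le k_0$ has probability at least $cT^{k_0}$ under $Q$. For large $k$, Lemma 4 shows that its probability under $P$, given $s$ and the node's cell, differs by a factor $1+O(N^{-3})$. This has two consequences:

- $\mathbb E_Q[\Lambda_i\mid\text{past},c(x_i)]=1+O(N^{-3})$.
- On unstopped transcripts, $dP/dQ=(1+o(1))\Lambda$, where $\Lambda=\mathbb E_s\prod_i\Lambda_i$.

In particular, $\mathbb E_Q\Lambda\to1$. It remains to prove $\mathbb E_Q\Lambda^2\le1+o(1)$.

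**Step 2: one query.** We claim that

$$\mathbb E_Q[\Lambda_i\Lambda_i'\mid\text{past},c(x_i)=c]=1+\Gamma\tau_c+O\big(\delta^2(1+Z_0^2)\big),\tag{C.4}$$

where $\Gamma$ does not depend on $c$ and $|\Gamma|\le C\delta(1+Z_0)$.

By Step 1, it suffices to evaluate the conditional mean of $(\Lambda_i-1)(\Lambda_i'-1)$. Under $Q$, the cell and the type are independent given the record. The posterior type law has bounded density relative to $\nu_0$, and $Q(o=0\mid u)\le C\delta^{|u|}$.

Suppose first that $o=0$. Then $\Lambda_i=(1+O(\delta))\prod_z(1+\lambda\sigma_x\sigma_z)^{u_z}$. The contribution is $O(\delta^2)$ unless $|u|=1$. If $|u|=1$ and $u_z=1$, it is

$$Q(o=0\mid u)\lambda^2\tau_{c(z)}\tau_c+O(\delta^2).$$

This has the required form.

Now suppose that $o=1$. We may replace $\widetilde h$ by $h$ at negligible cost. Condition also on $t$ and on the at most $k_0$ coordinates $\zeta_{c(z)}$ with $u_z>0$. Denote this expectation by $\mathbb E_*$. The variables $H,H'$ are now fixed and equal $1+O(\delta)$.

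Let $n_e$ count the earlier queries in cell $e$. The remaining $\zeta_e$ are independent, with densities proportional to $e^{-tn_e\zeta_e}=1+O(Tn_e)$. Moreover, $\sum_eTn_e\le1$. It follows that $\mathbb E_*f=1+O(\delta)$, and so $\mathbb E_*h=O(\delta)$. By (C.3),

$$\frac{\mathbb E_*[ff']}{\mathbb E_*f\;\mathbb E_*f'}=\prod_{e\text{ remaining}}\big\{1+b(t)\tau_c\tau_e+O(\delta^4+\delta^2Tn_e)\big\}.$$

Since $n\delta^2\le1$, we have $|b(t)\sum_e\tau_e|\le C\min\{1,\delta Z_0\}$. Expanding the product gives

$$\mathbb E_*[hh']=\Omega(t)^2b(t)\tau_c\sum_e\tau_e+O\big(\delta^2(1+Z_0^2)\big).$$

Finally, write $\Lambda_i-1=hH+(H-1)$. The factor $HH'$ does not change the last estimate, and all other terms have mean $O(\delta^2)$. This proves (C.4).

**Step 3: the choice of the next cell.** The posterior weight of cell $c$ is proportional to

$$w_c=\exp\Big(-\sum_z\theta^z_c\Big)\prod_{z\to x}\zeta^z_c.$$

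The product runs over the at most $k_0$ incoming arrows in the record. The weights are bounded below by a positive constant. Define

$$Z=\max_I\;n^{-1/2}\Big|\sum_c\tau_c\prod_{j\in I}\zeta_c^{x_j}\Big|,$$

where $I$ ranges over multisets of at most $k+k_0$ performed steps. The empty multiset is included, so $Z\ge Z_0$.

Expand the exponential in $w_c$ to order $k$. The coefficients have bounded absolute sum, and the remainder is $O(N^{-3})$. Hence the posterior mean of $\tau_c$ is $O(Z/\sqrt n+N^{-3})$. Writing $m_i=\mathbb E_Q[\Lambda_i\Lambda_i'\mid\text{past}]$, we obtain from (C.4)

$$\prod_im_i\le\exp\{C\delta\sqrt n\,(1+Z^2)\}.\tag{C.5}$$

**Step 4: the second moment.** Let $Q^{s,s'}$ be the probability law with density $\prod_i\Lambda_i\Lambda_i'/m_i$ relative to $Q$. Then

$$\mathbb E_Q\Lambda^2=\mathbb E_{s,s'}\,\mathbb E_{Q^{s,s'}}\prod_im_i.$$

Under $Q^{s,s'}$, each newly revealed $\zeta$ has a bounded conditional density relative to the uniform product law. The same is therefore true of the joint law at any $k+k_0$ fixed steps. Hoeffding's inequality and a union bound give

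$$Q^{s,s'}(Z>Z_0+z)\le C(n+1)^{k+k_0}e^{-2z^2}.$$

Since $Z_0$ is sub-Gaussian and $\delta\sqrt n\le N^{-\eta/2}$, (C.5) yields $\mathbb E_Q\Lambda^2\le1+o(1)$. Thus $dP/dQ\to1$ in $Q$-probability, and the total variation distance tends to zero. ∎

### C.5. Proof of Theorem 2(b): the exponent $\alpha-1/4$

We may assume $\alpha>3/4$. Take $n=\lfloor N^{\alpha-1/4-2\eta}\rfloor$, $T=N^{-\eta}/n$ and $\delta=\rho/T$. Then

$$N\delta^4\le N^{-4\eta},\qquad n\delta^3\le N^{-5\eta},\qquad nN\rho^2\to0.\tag{C.6}$$

No cells are used here. The signs $\sigma_x$ are independent and uniform, and $\theta^x(y)=To_x$. When $x$ is queried, also reveal $o_x$ and its block edges to earlier queried nodes.

**Step 1: one record.** Given the signs of the queried nodes, let $R(u)$ be the likelihood ratio of the unresolved counts of an unqueried node. Let $M$ be the sum of those signs, so that $\rho|M|\le\delta$. With $\lambda_o=\lambda\rho_0/(\rho_0+oT)$,

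$$R(u)=\sum_{o=0}^1Q(o\mid u)\,\frac12\sum_{\varsigma=\pm1}e^{-\lambda\rho_0\varsigma M}\prod_z(1+\lambda_o\varsigma\sigma_z)^{u_z}.$$

We have $Q(o=0\mid u)\le C\delta^{|u|}$ and $\lambda_1\le\delta$. A term of degree $j$ in the expanded product therefore has weight $O(\delta^j)$. Averaging over $\varsigma$ gives $R(u)=1+O(2^{|u|}\delta^2)$. More precisely, for $|u|\le k_0$,

$$R(u)-1=b\sum_{z<z'}u_zu_{z'}\sigma_z\sigma_{z'}+O\big(\delta^2\,\mathbb I(\max_zu_z\ge2)+\delta\rho|M|+\delta^4\big),\tag{C.7}$$

where $b=O(\delta^2)$ does not depend on the signs.

**Step 2: an intermediate law.** Define a law $\widetilde P$ on transcripts together with the signs of the queried nodes. At each query, draw the node's sign, outlier indicator and earlier block edges from their posterior under $P$. Then draw its counts to unqueried nodes from their conditional law under $Q$.

For an unqueried node, the ratio of the $P$ and $Q$ probabilities of a new unresolved count $j$ is

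$$R(u,j)/R(u)=1+O(2^j\delta^2).$$

The $Q$-probability of $j\ge1$ is at most $(2T)^j/j!$. By normalization, the probabilities of $j=0$ differ by $O(T\delta^2)$. The $\chi^2$ divergence of this count is thus $O(T\delta^4)$. The chain rule gives

$$\mathrm{KL}(P\|\widetilde P)\le CnNT\delta^4\to0.$$

It remains to compare $\widetilde P$ with $Q$. Let $F$ be the multigraph of block edges among queried nodes, and let $R_i$ be the value of $R$ for $x_i$ just before it is queried. On unstopped transcripts, Bayes' formula gives

$$\widetilde P(\text{transcript},\sigma)=Q(\text{transcript})\;2^{-n}\prod_{xy\in F}(1+\lambda\sigma_x\sigma_y)\;e^{-\Xi},\tag{C.8}$$

where

$$\Xi=\lambda\rho_0\sum_{i<j}\sigma_{x_i}\sigma_{x_j}+\sum_i\log R_i.$$

**Step 3: the explored graph under $Q$.** Call a queried node *active* if it is not isolated in $F$. Put $m=\lceil n\delta N^\eta\rceil$ and $D=C(Nm^2T^2+m\log N)$. By (C.6), $\delta^2D\to0$. We show that the following hold with probability $1-o(1)$.

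1. $F$ has at most $m$ edges.
2. At most $D$ nodes have two distinct active neighbors.
3. Every node has at most $CNT$ neighbors, and $o(\delta^{-2})$ unresolved counts exceed one.
4. $F$ is a simple forest.

Given the past, the next queried node has at least $j$ block edges to earlier nodes with probability $O(\delta^j)$. Markov's inequality gives property 1.

For property 2, condition on all outlier indicators and fix a set $X$ of at most $2m$ nodes. Nodes outside $X$ have two neighbors in $X$ independently, each with probability at most $(6mT)^2$. A Chernoff bound and a union bound show that, simultaneously for all such $X$, at most $D$ nodes have two neighbors in $X$. Apply this to the active set.

The degree bound in property 3 follows from $NT\ge N^{1/4}$. The expected number of unresolved counts above one is $O(nNT^2)=o(\delta^{-2})$, by (C.6).

A double block edge at a queried node has probability at most $nN\rho^2\to0$. To create any other cycle, a query must have two active nodes in its record, and both connections must be block edges. By property 2, there are at most $D$ such attempts. Each of the first $D$ succeeds with conditional probability $O(\delta^2)$. This proves property 4.

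**Step 4: the remaining likelihood factor.** Fix an unstopped transcript with these four properties. Since $F$ is a forest, $2^{-n}\prod_{xy\in F}(1+\lambda\sigma_x\sigma_y)$ is a probability law on the signs. Under this law, the inactive signs are uniform and independent of all other signs. We show that $\Xi\to0$ in probability under it.

Every partial sum $M$ satisfies $\mathbb EM^2\le n+4m^2$. The first term of $\Xi$ therefore has mean absolute value $O(\rho(n+m^2))=o(1)$. Next, $\log R_i=R_i-1+O(\delta^4)$. The errors in (C.7) have total expectation at most

$$o(1)+Cn\delta\rho(\sqrt n+m)+Cn\delta^4=o(1).$$

The quadratic terms of (C.7) with two active nodes sum to $O(\delta^2D)=o(1)$.

For the other quadratic terms, order the nodes with the active ones first, and assign each pair to its later node. Their sum is then $\sum_{z\text{ inactive}}\sigma_zY_z$, where $Y_z$ depends only on earlier signs. Let $r_z$ count the queries with a positive unresolved count to $z$ in their record. Then

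$$|Y_z|\le C\delta^2r_z,\qquad\sum_zr_z\le k_0n,\qquad r_z\le CNT.$$

The summands are orthogonal, so the second moment of their sum is at most $C\delta^4nNT=o(1)$.

Thus $\Xi\to0$, uniformly over these transcripts. By (C.8), the transcript laws under $\widetilde P$ and $Q$ share mass $1-o(1)$. Together with Step 2 and Pinsker's inequality, this completes the proof. ∎
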